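# A Kirszbraun theorem for nonexpansive multivalued mappings with endpoints

Claude

*Autonomous unpublished manuscript*

**Abstract**
A viscosity method sees a nonexpansive multivalued mapping $S$ only through the selected pairs $(y_n,z_n)$ with $z_n\in Sy_n$. We ask which pairs can occur. In a separable real Hilbert space, we give necessary and sufficient conditions for a bounded set of pairs to lie in the graph of a compact-valued nonexpansive mapping with a prescribed nonempty endpoint set $E$ and a prescribed fixed point set $F$, where $F\setminus E$ is bounded. Under these conditions the pairs are covered by a compact convex family of single-valued nonexpansive mappings. The same construction shows that, on bounded closed convex subsets of such a space, the $k$-contractions for the Hausdorff measure of noncompactness are exactly the selections of compact-valued $k$-Lipschitz mappings. We also solve the interpolation problem for closed bounded values when $F=E$, and deduce that the convergence theorem of Phuengrattana and Klanarong does not extend to such values.

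**Keywords** Nonexpansive multivalued mappings · Endpoint condition · Kirszbraun's theorem · Measure of noncompactness · Viscosity approximation method

**Mathematics Subject Classification** 47H04 · 47H08 · 47H09 · 54C20 · 54C65

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. The symbols $\to$ and $\rightharpoonup$ stand for norm and weak convergence. We write $CB(C)$ and $K(C)$ for the families of nonempty closed bounded subsets and nonempty compact subsets of $C$, and $\mathcal H$ for the Hausdorff metric. A mapping $S:C\to CB(C)$ is *nonexpansive* if $\mathcal H(Sx,Sy)\le\|x-y\|$ for all $x,y\in C$. Its *fixed points* and *endpoints* form the sets

$$\operatorname{Fix}(S)=\{p:p\in Sp\},\qquad \operatorname{End}(S)=\{p:Sp=\{p\}\}.$$

The equality $\operatorname{Fix}(S)=\operatorname{End}(S)$ is called the *endpoint condition*.

In 2022, Phuengrattana and Klanarong [14] adapted the viscosity method of Moudafi [12] to find a fixed point of $S$ that also solves a split generalized equilibrium problem and a variational inequality. Their iteration is

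$$\begin{cases}u_n=J^1_{r_n}\big(I-\xi A^*(I-J^2_{r_n})A\big)x_n,\\ y_n=P_C(u_n-\lambda_nDu_n),\\ x_{n+1}=\alpha_ng(x_n)+\beta_nx_n+\gamma_nz_n.\end{cases}\tag{1.1}$$

Here $J^1_r,J^2_r$ are the resolvents of the two equilibrium problems, $A$ is bounded and linear, $D$ is inverse strongly monotone, and $g$ is a contraction. The points $z_n$ obey a rule in the style of Nadler [13]:

$$z_n\in Sy_n,\qquad \|z_{n+1}-z_n\|\le\mathcal H(Sy_{n+1},Sy_n)+\varepsilon_n,\qquad\varepsilon_n\to0.\tag{1.2}$$

Their strong convergence theorem assumes that $S$ has compact values and satisfies the endpoint condition.

Their proof takes two facts about the graph of $S$ from these assumptions. The first is that $\|z_n-p\|\le\|y_n-p\|$ for each fixed point $p$. The second is the demiclosedness principle, which goes back to Lami Dozo [9]. Both facts make sense for quasi-nonexpansive mappings, whose viscosity iterations were studied by Maingé [10]. This suggests the following question.

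*What else does nonexpansiveness of $S$ impose on the selected points? That is, which sets of pairs $(y,z)$ lie in the graph of a nonexpansive multivalued mapping with given fixed points and endpoints?*

For single-valued mappings, the interpolation problem is solved by the theorem of Kirszbraun [6] and Valentine [16], on which exact worst-case analyses of algorithms now rest [15]. Bressan and Cortesi [2] studied Lipschitz extensions of convex-valued mappings, where whole values are prescribed. In our problem only some points of the values are prescribed, but no new fixed point may be created. We know of no earlier answer to it.

We answer the question for bounded sets of pairs in separable spaces, when there is at least one endpoint and the other fixed points form a bounded set (Theorem 3.1). In infinite dimensions two further conditions appear. The pairs must not increase the measure of noncompactness, and they must satisfy a strengthened form of demiclosedness. For closed bounded values with the endpoint condition, the two facts used in [14] are already sufficient (Theorem 3.4). We also describe the bounded sets that can be fixed point sets, whose possible nonconvexity is noted in [5, 14].

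The method gives a second result. It is classical that a mapping $x\mapsto V(x,x)$ is a $k$-contraction for the Hausdorff measure of noncompactness if $V$ is $k$-Lipschitz in the first variable and compact in the second [1]. This representation goes back to Browder's semicontractions [3]. Theorem 3.3 proves the converse on bounded closed convex subsets of a separable Hilbert space.

Two ideas in the proofs come from earlier work. Kopecká [7] and Kopecká and Reich [8] used Michael's selection theorem to choose Kirszbraun extensions that depend continuously on the data in the supremum norm. We use the same theorem, but our data converge only weakly. The series that removes unwanted fixed points is a device of Bruck [4].

## 2 Preliminaries

From now on $H$ is separable. The metric projection onto a closed convex set $K$ is denoted by $P_K$. It does not increase the distance to any point of $K$.

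**Lemma 2.1** ([6, 16]) *A nonexpansive mapping from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space.*

**Lemma 2.2** ([11]) *Let $X$ be a metrizable space, and let $\Phi$ assign a nonempty closed convex subset of $H$ to each point of $X$. Suppose that $\operatorname{dist}(q,\Phi(\omega_n))\to0$ whenever $\omega_n\to\omega$ and $q\in\Phi(\omega)$. Then $\Phi$ has a continuous selection, whose value at one given point $\omega_0$ may be any element of $\Phi(\omega_0)$.*

If $x=(1-t)v+tw$ and $q\in H$, then

$$\|q-x\|^2=(1-t)\|q-v\|^2+t\|q-w\|^2-t(1-t)\|v-w\|^2.\tag{2.1}$$

Subtracting the case $q=x$ gives

$$\|q-x\|^2=(1-t)\big(\|q-v\|^2-\|x-v\|^2\big)+t\big(\|q-w\|^2-\|x-w\|^2\big).\tag{2.2}$$

Expanding squares also shows that, for all $q,x,e\in H$,

$$\|q-e\|\le\|x-e\|\quad\Longrightarrow\quad\langle x-q,x-e\rangle\ge\tfrac12\|x-q\|^2.\tag{2.3}$$

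**Lemma 2.3** *Suppose that $Z=\{v\in C:\|v-c_i\|^2\le\rho_i\text{ for all }i\}$ is nonempty. If $q\in C$, $\eta\ge0$ and $\|q-c_i\|^2\le\rho_i+\eta$ for all $i$, then $\operatorname{dist}(q,Z)\le\sqrt\eta$.*

*Proof* Let $w=P_Zq$ and $d=\|q-w\|$. If $d^2>\eta$, choose $t\in(0,1)$ with $td^2\ge\eta$, and put $v=(1-t)q+tw\in C$. By (2.1),

$$\|v-c_i\|^2\le\rho_i+(1-t)\eta-t(1-t)d^2\le\rho_i.$$

So $v\in Z$ and $\|v-q\|=td<d$, a contradiction. □

We next describe weak limits of pairs. Give $C\times C\times\mathbb R$ the product of the two weak topologies and the usual topology of $\mathbb R$. Its bounded closed subsets are compact and metrizable. For a triple $\omega=(y,z,c)$, put

$$\delta(\omega)=c-\|y\|^2+\|z\|^2$$

and

$$\begin{aligned}\psi_\omega(x,q)&=\|q-z\|^2-\|x-y\|^2-\delta(\omega)\\&=\|q\|^2-\|x\|^2-2\langle q,z\rangle+2\langle x,y\rangle-c.\end{aligned}\tag{2.4}$$

The second expression shows that $\psi_{\omega_n}(x,q_n)\to\psi_\omega(x,q)$ when $\omega_n\to\omega$ and $q_n\to q$. It also shows that $x\mapsto\psi_\omega(x,x)$ is affine.

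We identify a pair $(y,z)$ with the triple $(y,z,\|y\|^2-\|z\|^2)$, for which $\delta=0$. For a bounded set $G\subset C\times C$, let $\widehat G$ be its closure in the space of triples. This set is compact. If the pairs $(y_n,z_n)$ converge to $\omega=(y,z,c)$, then

$$\delta(\omega)=\lim_{n\to\infty}\big(\|y_n-y\|^2-\|z_n-z\|^2\big).\tag{2.5}$$

**Definition 2.4** Fix a set $E\subset C$, possibly empty. A triple $\omega$ is *admissible* if $\delta(\omega)\ge0$ and $\psi_\omega(e,e)\le0$ for all $e\in E$. For such a triple and $x\in C$, put

$$\Sigma_\omega(x)=\{q\in C:\ \psi_\omega(x,q)\le0,\ \ \|q-e\|\le\|x-e\|\text{ for all }e\in E\}.$$

Let $\mathcal N(\omega)$ be the set of nonexpansive $T:C\to C$ with $Tx\in\Sigma_\omega(x)$ for all $x\in C$.

The sets $\Sigma_\omega(x)$ are bounded, closed and convex. Hence $\mathcal N(\omega)$ is closed under countable convex combinations. Every $T\in\mathcal N(\omega)$ fixes the points of $E$. If $\omega$ is a pair $(y,z)$, then $Ty=z$.

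**Lemma 2.5** *Let $\omega$ be admissible and $Y\subset C$. Every nonexpansive $f:Y\to C$ with $f(x)\in\Sigma_\omega(x)$ for $x\in Y$ extends to a member of $\mathcal N(\omega)$. In particular, $\Sigma_\omega(x)=\{Tx:T\in\mathcal N(\omega)\}\ne\emptyset$ for every $x\in C$.*

*Proof* Write $\omega=(y,z,c)$. Define a mapping from a subset of $H\oplus\mathbb R$ into $H$ by

$$(x,0)\mapsto f(x)\quad(x\in Y),\qquad(e,0)\mapsto e\quad(e\in E),\qquad\big(y,\sqrt{\delta(\omega)}\big)\mapsto z.$$

The hypotheses say that this assignment does not increase distances, so it is also well defined. Let $\tilde f$ be a nonexpansive extension, and put $Tx=P_C\tilde f(x,0)$. Since $z\in C$ and $E\subset C$, the mapping $T$ belongs to $\mathcal N(\omega)$ and extends $f$. For the last assertion, take $Y$ empty or a singleton. □

Let $X$ be a nonempty compact set of admissible triples. A *continuous family over $X$* is a choice of $T_\omega\in\mathcal N(\omega)$, $\omega\in X$, such that $(\omega,x)\mapsto T_\omega x$ is continuous on $X\times C$. Here $x$ and $T_\omega x$ carry the norm topology. The next lemma is the main tool: it turns weak compactness of the data into norm compactness of the values.

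**Lemma 2.6** *Let $\omega_0\in X$, $a\in C$ and $q_0\in\Sigma_{\omega_0}(a)$. Then there is a continuous family over $X$ with $T_{\omega_0}a=q_0$.*

*Proof* Let $\{a_i\}$ be a dense sequence in $C$ with $a_1=a$. We construct continuous mappings $f_i:X\to C$ such that

$$f_i(\omega)\in\Phi_i(\omega):=\{q\in\Sigma_\omega(a_i):\|q-f_j(\omega)\|\le\|a_i-a_j\|\text{ for all }j<i\}.$$

Suppose that $f_j$ has been found for all $j<i$. By Lemma 2.5, the mapping $a_j\mapsto f_j(\omega)$ extends to some $T\in\mathcal N(\omega)$, and $Ta_i\in\Phi_i(\omega)$. So $\Phi_i$ has nonempty closed convex values.

Let $\omega_n\to\omega$ and $q\in\Phi_i(\omega)$. The set $\Phi_i(\omega_n)$ is an intersection of $C$ with balls, and the balls centred in $E$ do not depend on $n$. The point $q$ violates the remaining squared inequalities by at most

$$\eta_n=\max\Big\{0,\ \psi_{\omega_n}(a_i,q),\ \|q-f_j(\omega_n)\|^2-\|a_i-a_j\|^2\ \ (j<i)\Big\},$$

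and $\eta_n\to0$. By Lemma 2.3, $\operatorname{dist}(q,\Phi_i(\omega_n))\to0$. Lemma 2.2 now gives $f_i$, and for $i=1$ we may require $f_1(\omega_0)=q_0$.

The nonexpansive mapping $a_i\mapsto f_i(\omega)$ extends by continuity to a mapping $T_\omega\in\mathcal N(\omega)$. Joint continuity follows from the density of $\{a_i\}$ and the estimate

$$\|T_\omega x-T_{\omega'}x'\|\le\|x-a_i\|+\|x'-a_i\|+\|f_i(\omega)-f_i(\omega')\|.$$

This completes the proof. □

The last lemma determines when the data force a point to be fixed.

**Lemma 2.7** *Let $E$ be nonempty, closed and convex, and let $a\in C\setminus E$. Let $\omega_n=(y_n,z_n,c_n)$ be a bounded sequence of admissible triples with*

$$\sup\{\|q-a\|:q\in\Sigma_{\omega_n}(a)\}\to0.$$

*Then $y_n-z_n\to0$, $\delta(\omega_n)\to0$ and $\operatorname{dist}\big(a,\operatorname{conv}(E\cup\{z_n\})\big)\to0$.*

*Proof* Write $\Sigma_n=\Sigma_{\omega_n}(a)$ and $\psi_n=\psi_{\omega_n}$. Choose $q_n\in\Sigma_n$, so that $q_n\to a$. All balls defining $\Sigma_n$ have their centres in $K_n=\overline{\operatorname{conv}}(E\cup\{z_n\})\subset C$. Hence $P_{K_n}q_n\in\Sigma_n$, and $\operatorname{dist}(a,K_n)\to0$. This is the third assertion.

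Choose $e_n\in E$ and $t_n\in[0,1]$ with $a_n=(1-t_n)e_n+t_nz_n\to a$. If $t_n\to0$ along a subsequence, then $e_n\to a$ along it, which is impossible. So $\liminf t_n>0$.

Fix $s\in(0,1)$ and put $v_n=(1-s)q_n+sP_Ea\in C$. Then $\|v_n-e\|\le\|a-e\|$ for all $e\in E$, and $v_n\to a+s(P_Ea-a)\ne a$. Thus $v_n\notin\Sigma_n$ for large $n$, which means that $\psi_n(a,v_n)>0$. By (2.4), the functions $\psi_n$ have a common Lipschitz constant on each bounded set. Letting $n\to\infty$ and then $s\to0$, we get $\liminf\psi_n(a,a)\ge0$. Therefore $\liminf\psi_n(a_n,a_n)\ge0$.

On the other hand, $x\mapsto\psi_n(x,x)$ is affine and is nonpositive at $e_n$. Hence

$$\psi_n(a_n,a_n)\le t_n\psi_n(z_n,z_n)=-t_n\big(\|y_n-z_n\|^2+\delta(\omega_n)\big).$$

The first two assertions follow. □

## 3 Main results

We write $\operatorname{gph}S=\{(y,z):z\in Sy\}$. A family $\mathcal T$ of single-valued mappings *covers* $G$ if for each $(y,z)\in G$ there is $T\in\mathcal T$ with $Ty=z$. Compactness of $\mathcal T$ refers to pointwise convergence in norm.

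**Theorem 3.1** *Let $C$ be a nonempty closed convex subset of a separable real Hilbert space. Let $G\subset C\times C$ be bounded, and let $\emptyset\ne E\subset F\subset C$ with $F\setminus E$ bounded. The following statements are equivalent.*

*(a) There is a nonexpansive $S:C\to K(C)$ with $G\subset\operatorname{gph}S$, $\operatorname{Fix}(S)=F$ and $\operatorname{End}(S)=E$.*

*(b) There is a compact convex family $\mathcal T$ of nonexpansive mappings $C\to C$ that covers $G$ and satisfies $\bigcup_{T\in\mathcal T}\operatorname{Fix}(T)=F$ and $\bigcap_{T\in\mathcal T}\operatorname{Fix}(T)=E$.*

*(c) The following four conditions hold:*

- *(I1) $E$ is closed and convex, $F$ is weakly closed, and $[e,p]\subset F$ for all $e\in E$ and $p\in F$;*
- *(I2) $\|z-e\|\le\|y-e\|$ for all $(y,z)\in G$ and $e\in E$;*
- *(I3) if $(y_n,z_n)\in G$, $y_n\rightharpoonup y$ and $z_n\rightharpoonup z$, then $\limsup_n\big(\|z_n-z\|-\|y_n-y\|\big)\le0$;*
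- *(I4) if $(y_n,z_n)\in G$, $y_n\rightharpoonup y$, $z_n\rightharpoonup y$ and $\|y_n\|-\|z_n\|\to0$, then $y\in F$.*

*When these statements hold, $S$ can be chosen with convex values.*

*Proof* By (2.5) and passage to subsequences, (I3) says that $\delta\ge0$ on $\widehat G$. Condition (I4) says that $(y,y,0)\in\widehat G$ implies $y\in F$. We divide the proof into five steps.

**Step 1.** We show that (a) implies (c).

Let $G_0\subset\operatorname{gph}S$ be bounded, and let $\omega=(y,z,c)$ be the limit of pairs $\omega_n=(y_n,z_n)\in G_0$. Choose $q_n\in Sy$ with $\|q_n-z_n\|\le\|y-y_n\|$, that is, $\psi_{\omega_n}(y,q_n)\le0$. A subsequence of $\{q_n\}$ converges to some $q\in Sy$, and $\psi_\omega(y,q)\le0$. Hence

$$\operatorname{dist}(z,Sy)^2\le\delta(\omega)\qquad\text{for all }\omega=(y,z,c)\in\widehat{G_0}.\tag{3.1}$$

Taking $G_0=G$ gives (I3) and (I4). Taking $G_0=\{(p,p):p\in F\setminus E\}$ shows that the weak closure of $F\setminus E$ lies in $F$. Condition (I2) follows from $\|z-e\|\le\mathcal H(Sy,Se)$.

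Let $e\in E$, $p\in F$ and $x\in[e,p]$. Every $q\in Sx$ satisfies $\|q-e\|\le\|x-e\|$, and some $q\in Sx$ satisfies $\|q-p\|\le\|x-p\|$. By (2.2) this $q$ equals $x$, so $x\in F$. If $p\in E$, the argument applies to every $q\in Sx$, so $x\in E$. The set $E$ is closed because $x\mapsto\mathcal H(Sx,\{x\})$ is continuous. Thus $E$ is weakly closed, and so is $F$. This proves (I1).

**Step 2.** Assume (c). We construct a compact parameter space and show that no parameter forces a fixed point outside $F$.

Fix $e_0\in E$, and put

$$G'=G\cup\{(p,p):p\in(F\setminus E)\cup\{e_0\}\},\qquad X=\widehat{G'}.$$

Since $F$ is weakly closed, $X\subset\widehat G\cup\{(p,p,0):p\in F\}$. By (I2), (I3) and the continuity of $\omega\mapsto\psi_\omega(e,e)$, all triples in $X$ are admissible. We claim that

$$\Sigma_\omega(a)\ne\{a\}\qquad\text{for all }\omega\in X\text{ and }a\in C\setminus F.\tag{3.2}$$

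Suppose that this fails for $\omega=(y,z,c)$ and $a$. Lemma 2.7, applied to a constant sequence, gives $y=z$, $c=0$ and $a\in\overline{\operatorname{conv}}(E\cup\{z\})$. By (I4), $z\in F$. By (I1), $\overline{\operatorname{conv}}(E\cup\{z\})\subset F$. So $a\in F$, a contradiction.

**Step 3.** We construct a continuous family over $X$ with no fixed point outside $F$.

By (3.2) and Lemma 2.6, for each $(\omega,a)\in X\times(C\setminus F)$ there is a continuous family with $T_\omega a\ne a$. This inequality persists in a neighbourhood of $(\omega,a)$. The space $X\times(C\setminus F)$ is separable and metrizable, so countably many such neighbourhoods cover it. We obtain continuous families $T^1,T^2,\dots$ such that, for each $\omega\in X$ and $x\in C\setminus F$, we have $T^j_\omega x\ne x$ for some $j$. Repetitions are allowed, and if $F=C$ any continuous families will do.

Put

$$T_\omega=\sum_{j=1}^\infty2^{-j}T^j_\omega\in\mathcal N(\omega).$$

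The series converges uniformly on $X\times B$ for every bounded $B\subset C$, so this is again a continuous family. By (2.3),

$$\langle x-T_\omega x,x-e_0\rangle\ge\frac12\sum_{j=1}^\infty2^{-j}\|x-T^j_\omega x\|^2>0\qquad(\omega\in X,\ x\in C\setminus F).\tag{3.3}$$

**Step 4.** We prove (b).

Let $\mathcal T$ be the closed convex hull of $\{T_\omega:\omega\in X\}\cup\{P_E\}$ in the product space $H^C$. For each $x$, the set $\{T_\omega x:\omega\in X\}\cup\{P_Ex\}$ is compact, and so is its closed convex hull. By Tychonoff's theorem, $\mathcal T$ is compact.

The members of $\mathcal T$ are nonexpansive self-mappings of $C$ that fix $E$ pointwise. Since $P_E\in\mathcal T$, their common fixed point set is exactly $E$. The family covers $G'$. Hence it covers $G$, and each point of $F$ is fixed by some member.

Let $x\in C\setminus F$. By (3.3), the compactness of $X$, and (2.3) applied to $P_Ex$, there is $\eta>0$ such that

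$$\langle x-Tx,x-e_0\rangle\ge\eta$$

for $T=P_E$ and for every $T=T_\omega$. This inequality passes to the closed convex hull. So no member of $\mathcal T$ fixes $x$.

**Step 5.** We show that (b) implies (a).

Put $Sx=\{Tx:T\in\mathcal T\}$. These sets are compact and convex, and

$$\mathcal H(Sx,Sy)\le\sup_{T\in\mathcal T}\|Tx-Ty\|\le\|x-y\|.$$

The graph, the fixed points and the endpoints of $S$ are as required. This completes the proof. □

**Remark 3.2** Let $S:C\to K(C)$ be nonexpansive with $\operatorname{Fix}(S)=\operatorname{End}(S)\ne\emptyset$. By (b), every bounded run of (1.1) has $z_n=T_ny_n$, where the $T_n$ belong to a compact family of single-valued nonexpansive mappings, each with fixed point set exactly $\operatorname{Fix}(S)$.

These mappings cannot in general be selections of $S$. On the unit disc of $\mathbb C$, the mapping $S(re^{i\theta})=\{\pm\frac r2e^{i\theta/2}\}$ satisfies the hypotheses and has no continuous selection.

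We now interpret (I3). For $B\subset H$, the *Hausdorff measure of noncompactness* $\chi(B)$ is the infimum of the $r>0$ such that finitely many balls of radius $r$ cover $B$. We set $\chi(B)=\infty$ for unbounded $B$. The implications (c)$\Rightarrow$(b)$\Rightarrow$(a) below are standard, and the new one is (a)$\Rightarrow$(c).

**Theorem 3.3** *Let $C$ be a nonempty bounded closed convex subset of a separable real Hilbert space $H$. For $f:C\to H$ and $k>0$, the following statements are equivalent.*

*(a) $\chi(f(B))\le k\chi(B)$ for every $B\subset C$.*

*(b) $f$ is a selection of a mapping $S:C\to K(H)$ with convex values such that $\mathcal H(Sx,Sy)\le k\|x-y\|$ for all $x,y\in C$.*

*(c) $f(x)=V(x,x)$ for some $V:C\times C\to H$ such that each $V(\cdot,w)$ is $k$-Lipschitz and each $V(x,C)$ is relatively compact.*

*Convexity of the values may be omitted from (b). If $f$ is continuous, then $V$ can be chosen continuous.*

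*Proof* If (c) holds, take $Sx=\overline{\operatorname{conv}}\,V(x,C)$.

Assume (b), without convexity, and cover $B\subset C$ by finitely many balls of radius $r$. After projecting, we may assume that their centres $c_i$ lie in $C$. Every point of $f(B)$ is then within $kr$ of the compact set $\bigcup_iSc_i$. This gives (a).

Assume (a). Dividing $f$ by $k$, we may take $k=1$. The graph $G$ of $f$ is bounded. If $y_n\rightharpoonup y$ and $\|y_n-y\|\to h$, then $\|y_n-v\|^2\to h^2+\|y-v\|^2$ for every $v\in H$. It follows that $\chi(\{y_n:n\in\mathbb N\})=h$. Apply this to suitable subsequences of $\{y_n\}$ and $\{f(y_n)\}$. Then (a) gives (I3), so $\delta\ge0$ on $\widehat G$.

Lemma 2.6, with $H$ in place of $C$ and $E=\emptyset$, provides a continuous family over $\widehat G$. Put

$$V(x,w)=T_{\omega(w)}x,\qquad\omega(w)=\big(w,f(w),\|w\|^2-\|f(w)\|^2\big).$$

Then $V(x,x)=f(x)$, each $V(\cdot,w)$ is nonexpansive, and $V(x,C)$ lies in the compact set $\{T_\omega x:\omega\in\widehat G\}$. If $f$ is continuous, so are $\omega(\cdot)$ and $V$. □

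For values in $CB(C)$, conditions (I3) and (I4) give way to a weaker one. Call $G$ *demiclosed relative to $E$* if $(y_n,z_n)\in G$, $y_n\rightharpoonup y$ and $y_n-z_n\to0$ imply $y\in E$.

**Theorem 3.4** *Let $C$ be a closed convex subset of a separable real Hilbert space, let $E\subset C$ be nonempty, closed and convex, and let $G\subset C\times C$ be bounded. There is a nonexpansive $S:C\to CB(C)$ with $G\subset\operatorname{gph}S$ and $\operatorname{Fix}(S)=\operatorname{End}(S)=E$ if and only if (I2) and the following condition hold:*

- *(I5) if $(y_n,z_n)\in G$, $y_n-z_n\to0$, $a\in C$ and $\operatorname{dist}\big(a,\operatorname{conv}(E\cup\{z_n\})\big)\to0$, then $a\in E$.*

*In that case $S$ can be chosen with convex values. Condition (I5) holds whenever $G$ is demiclosed relative to $E$.*

*Proof* Given the premises of (I5), choose $e_n\in E$ and $t_n\in[0,1]$ with $a_n=(1-t_n)e_n+t_nz_n\to a$.

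If $G$ is demiclosed relative to $E$, then $z_n\rightharpoonup y\in E$ along a subsequence. Along it, the points $(1-t_n)e_n+t_ny\in E$ converge weakly to $a$. So $a\in E$, which proves the last assertion.

Suppose that $S$ exists. Then (I2) holds as before. Choose $q_n\in Sa_n$ with $\|q_n-z_n\|\le\|a_n-y_n\|+1/n$. We also have $\|q_n-e_n\|\le\|a_n-e_n\|$. Since $y_n-z_n\to0$, (2.2) gives $q_n-a_n\to0$. Hence

$$\operatorname{dist}(a,Sa)\le\|a-q_n\|+\|a_n-a\|\to0.$$

So $a\in\operatorname{Fix}(S)=E$, and (I5) holds.

Conversely, assume (I2) and (I5), and fix $e_0\in E$. If $G$ is empty or $E=C$, take $Sx=\{P_Ex\}$. Otherwise, regard the pairs in $G$ as admissible triples, and let $a\in C\setminus E$. By Lemma 2.7 and (I5), there is $\eta(a)>0$ such that every set $\Sigma_\omega(a)$, $\omega\in G$, contains a point at distance more than $3\eta(a)$ from $a$. By Lemma 2.5, there are $T^a_\omega\in\mathcal N(\omega)$ with $\|T^a_\omega a-a\|>3\eta(a)$. Therefore

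$$\|T^a_\omega x-x\|\ge\eta(a)\qquad\text{whenever }\omega\in G,\ x\in C\text{ and }\|x-a\|<\eta(a).$$

Countably many of these balls, with centres $b_1,b_2,\dots$, cover $C\setminus E$. Put

$$T_\omega=\sum_j2^{-j}T^{b_j}_\omega,\qquad Sx=\overline{\operatorname{conv}}\{T_\omega x:\omega\in G\}.$$

Then $S$ is nonexpansive with values in $CB(C)$, its graph contains $G$, and $Se=\{e\}$ for $e\in E$. If $x\in C$ lies in the $j$th ball, (2.3) gives

$$\langle x-q,x-e_0\rangle\ge2^{-j-1}\eta(b_j)^2\qquad\text{for all }q\in Sx.$$

Thus $x\notin Sx$. □

Recall that $f:C\to C$ is *quasi-nonexpansive* if $\operatorname{Fix}(f)\ne\emptyset$ and $\|f(x)-p\|\le\|x-p\|$ for all $x\in C$ and $p\in\operatorname{Fix}(f)$. Its fixed point set is then closed, and is convex by (2.2). In the next three corollaries $H$ is still separable.

**Corollary 3.5** *Let $C$ be bounded, and let $f:C\to C$ have a fixed point. Consider nonexpansive multivalued mappings $S$ on $C$ with $\operatorname{Fix}(S)=\operatorname{End}(S)=\operatorname{Fix}(f)$.*

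1. *The mapping $f$ is a selection of such an $S$ with values in $K(C)$ if and only if $f$ is quasi-nonexpansive, $\chi(f(B))\le\chi(B)$ for all $B\subset C$, and the graph of $f$ satisfies (I4) with $F=\operatorname{Fix}(f)$.*
2. *If $\dim H<\infty$, every continuous quasi-nonexpansive $f$ is a selection of such an $S$ with compact convex values.*
3. *Every quasi-nonexpansive $f$ with $I-f$ demiclosed at zero is a selection of such an $S$ with closed convex values.*

*Proof* Use Theorems 3.1 and 3.3 for the first assertion, recalling that the inequality for $\chi$ implies (I3). In finite dimensions (I3) is automatic and (I4) follows from continuity, which gives the second. The third follows from Theorem 3.4. □

**Corollary 3.6** *Let $F\subset C$ be nonempty and bounded.*

1. *For $\emptyset\ne E\subset F$, there is a nonexpansive $S:C\to K(C)$ with $\operatorname{Fix}(S)=F$ and $\operatorname{End}(S)=E$ if and only if (I1) holds.*
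2. *The set $F$ is the fixed point set of some nonexpansive $S:C\to K(C)$ if and only if it is weakly closed.*

*Proof* The first assertion is Theorem 3.1 with $G=\emptyset$. Necessity in the second follows from (3.1), whose proof did not use endpoints.

For sufficiency, take $E=\emptyset$ and $X=\{(p,p,0):p\in F\}$, which we identify with $F$ in its weak topology. Since $p\in\Sigma_p(a)$ for every $a\in C$, (3.2) holds. Construct $T_p=\sum_j2^{-j}T^j_p$ as in Step 3. Each $T^j_p$ fixes $p$, so (3.3) holds for $T_p$ with $p$ in place of $e_0$. Thus $p\in\operatorname{Fix}(T_p)\subset F$, and $Sx=\{T_px:p\in F\}$ has the required properties. □

**Corollary 3.7** *Let $E\subset C$ be nonempty, closed and convex. Let $\{y_n\}$ and $\{z_n\}$ be sequences in $C$ that converge weakly to the same point $p\in E$. There is a nonexpansive $S:C\to K(C)$ with $\operatorname{Fix}(S)=\operatorname{End}(S)=E$ and $z_n\in Sy_n$ for all $n$ if and only if*

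1. *$\|z_n-e\|\le\|y_n-e\|$ for all $n$ and all $e\in E$, and*
2. *$z_n=y_n$ only when $y_n\in E$.*

*If moreover $z_n\to p$, then (1.2) holds with $\varepsilon_n=\|z_{n+1}-z_n\|$.*

*Proof* Necessity is clear. For sufficiency, let $G=\{(y_n,z_n):n\in\mathbb N\}$. A triple $\omega\in\widehat G\setminus G$ has the form $(p,p,c)$, and $\delta(\omega)=-\psi_\omega(p,p)\ge0$ by the first condition. So (I3) holds. The second condition and $p\in E$ give (I4). Apply Theorem 3.1 with $F=E$. □

Consequently, take any run of (1.1) in which $z_n$ is produced by a quasi-nonexpansive mapping, and in which $y_n$ and $z_n$ converge in norm to one of its fixed points. The same run is produced by a compact-valued nonexpansive mapping with the same fixed points that satisfies the endpoint condition and (1.2).

We close with three examples. The first shows that (I3) and (I4) are independent, and that neither follows from the two facts used in [14].

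**Example 3.8** Let $B$ be the closed unit ball of $\ell^2$, and let $\{b_n\}$ be an orthonormal sequence. On $C=[-1,1]\times B\subset\mathbb R\oplus\ell^2$, define

$$f_1(s,v)=(s\|v\|,-v),\qquad f_2(s,v)=\big(0,\tfrac s2P_B(4v)\big).$$

Both mappings are Lipschitz and quasi-nonexpansive, with fixed point set $\{0\}$. For both, $x_n-f_i(x_n)\to0$ implies $x_n\to0$.

The graph of $f_1$ satisfies (I3), because its first component is scalar and its second is $-v$. It violates (I4) along $y_n=(1,b_n)$. The graph of $f_2$ satisfies (I4), because $\|f_2(x)\|\le\|x\|/2$. It violates (I3) along $y_n=(1,b_n/4)$.

The second example shows that $G$ must be assumed bounded.

**Example 3.9** On $C=\mathbb C$, let $f(y)=e^{i/(1+|y|)}y$. Its graph satisfies (I1)–(I4) with $E=F=\{0\}$. Suppose that $f$ is a selection of a compact-valued nonexpansive $S$ with $S0=\{0\}$. For $x\ne0$ and $t\in(0,1)$, put $y=x/t$. Some $q\in Sx$ satisfies $|q-f(y)|\le(1-t)|y|$, and also $|q|\le t|y|$. Since $|f(y)|=|y|$, this forces

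$$q=tf(y)=e^{it/(t+|x|)}x.$$

Letting $t\to0$ gives $x\in Sx$. So $\operatorname{Fix}(S)=\mathbb C$.

The third example shows that $K(C)$ cannot be replaced by $CB(C)$ in [14, Theorem 3.1], even for convex values.

**Example 3.10** Let both constraint sets in [14] be the closed unit ball $C$ of $\ell^2$. Take $A=I$, $D=0$, all bifunctions equal to zero, and any permitted constant values of $r_n$, $\lambda_n$ and $\xi$. The coercivity clause of [14, Assumption 2.8] holds with $K=\{x\}$, where $x$ is a unit vector with $z=-\|z\|x$. Both resolvents equal $P_C$, so $y_n=x_n$ in (1.1).

Let $g\equiv u$ with $\|u\|=1$, and put

$$\alpha_n=\frac1{n+16},\qquad\beta_n=\frac12-\alpha_n,\qquad\gamma_n=\frac12\qquad(n\ge1).$$

Join consecutive terms of an orthonormal sequence in $u^\perp$ by quarter circles, and move along this path with steps of arc length $\alpha_n$. Since $\sum\alpha_n=\infty$, we obtain unit vectors $h_n\perp u$ with $h_n\rightharpoonup0$ and $\|h_{n+1}-h_n\|\le\alpha_n$. Define

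$$x_n=\tfrac13(u+h_n),\qquad w_n=x_{n+1}-x_n-\alpha_n(u-x_n),\qquad z_n=x_n+2w_n.$$

Then $x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nz_n$. We have $\|x_n\|^2=\frac29$, $\langle u-x_n,x_n\rangle=\frac19$ and $\langle x_{n+1}-x_n,x_n\rangle\le0$. Hence $\langle w_n,x_n\rangle\le-\alpha_n/9$. Also $\|w_n\|\le\frac43\alpha_n$. It follows that

$$\|z_n\|^2-\|x_n\|^2\le-\tfrac49\alpha_n(1-16\alpha_n)<0.$$

So $G=\{(x_n,z_n):n\in\mathbb N\}$ lies in $C\times C$ and satisfies (I2) with $E=\{0\}$.

To check (I5), suppose that $x_{n_j}-z_{n_j}\to0$ and $t_jz_{n_j}\to a$ with $t_j\in[0,1]$. Then $n_j\to\infty$, because $z_n\ne x_n$ for all $n$. Projecting onto $u^\perp$ shows that the weakly null sequence $t_jh_{n_j}$ converges in norm. Thus $t_j\to0$ and $a=0$.

Theorem 3.4 now gives a nonexpansive $S:C\to CB(C)$ with convex values, $\operatorname{Fix}(S)=\operatorname{End}(S)=\{0\}$ and $z_n\in Sx_n$. Rule (1.2) holds with $\varepsilon_n=\|z_{n+1}-z_n\|\to0$. All hypotheses of [14, Theorem 3.1] are met except compactness of the values, and the only common solution is $0$. Nevertheless, $x_n\rightharpoonup u/3\ne0$.

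## 4 Conclusion

In a separable Hilbert space, conditions (I1)–(I4) are the complete list of restrictions that a compact-valued nonexpansive mapping places on a bounded set of selected pairs, provided that it has an endpoint and that its other fixed points form a bounded set. In finite dimensions, under the endpoint condition, they reduce to quasi-nonexpansiveness and closedness. In infinite dimensions, compact values add exactly (I3) and (I4), and Example 3.10 shows that the convergence of (1.1) can fail without compactness. We have not solved the interpolation problem for nonseparable spaces, for unbounded sets of pairs, or for a prescribed fixed point set without endpoints when $G\ne\emptyset$.
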